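\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}\ }{\hfill$\square$\par\medskip}
\newcommand{\nz}{\operatorname{nz}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf Sparse Rational Normal Forms for Repeated Irreducible Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a matrix of order $n$ over an infinite field, with $b$ elementary
divisors and characteristic polynomial $Q^q$, where $Q$ is irreducible of
degree $d\geq 2$. Its pseudo-rational Jordan form has $2n-b$ nonzero entries
if no coefficient of $Q$ vanishes. For every $\varepsilon>0$ we construct a
matrix similar to $A$ over the same field with at most
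\[ n+d+O_\varepsilon(d^{1-\delta}+q\,d^{\varepsilon}) \]
nonzero entries, where $\delta=\delta(\varepsilon)>0$. For generic $Q$, we
prove that at least $n+d+b-2$ are needed. The minimum is therefore
$n+(1+o(1))d$ when $Q$ is generic, $d\to\infty$ and $q\leq d^{1-\eta}$ for a
fixed $\eta>0$. For instance, two copies of a generic companion matrix need
$3d+o(d)$ entries instead of $4d-2$. We also give nearly matching bounds for
semisimple matrices with any number of generic irreducible factors of degree
at least 2.
\end{abstract}

\section{Introduction}

Over a field $K$, every square matrix is similar to a direct sum of blocks
\[ \begin{pmatrix}
C & U & & \\
 & C & \ddots & \\
 & & \ddots & U\\
 & & & C
\end{pmatrix}, \]
one for each elementary divisor $Q^k$. Here $C$ is the companion matrix of the
irreducible polynomial $Q$, repeated $k$ times, and $U$ has a single 1, in its
upper right corner. Parisse and Vaughan compute this form from the comatrix of
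$xI-A$. They call it the pseudo-rational Jordan form and describe it as having
the largest possible number of zeros. We ask how far it is from having this
property.

Throughout, $K$ is infinite. Write $\nz(A)$ for the number of nonzero entries
of $A$, and $\nu(A)$ for the minimum of $\nz$ over the matrices similar to $A$
over $K$. A statement about matrices of order $n$ holds for {\em generic}
monic polynomials $Q_1,\dots,Q_p$ if it holds whenever their coefficients lie
outside a hypersurface depending only on $K$, $n$ and the degrees. Over
$\mathbb{Q}$, generic irreducible polynomials exist in every degree, because
Eisenstein polynomials are Zariski dense.

Let $A$ have characteristic polynomial $Q^q$, with $Q$ irreducible of degree
$d\geq2$, and let $b$ be its number of elementary divisors. Its order is
$n=dq$. If $Q$ is generic, the pseudo-rational form has $2n-b$ nonzero entries:
$n-b$ ones, and the $d$ coefficients of $Q$ written $q$ times. It may seem that
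this repetition cannot be avoided, since the coefficients satisfy no relation.
We prove, for generic $Q$ and every $\varepsilon>0$, that
\begin{equation}\label{eq:main}
 n+d+b-2\ \leq\ \nu(A)\ \leq\ n+d+O_\varepsilon(d^{1-\delta}+q\,d^{\varepsilon}),
\end{equation}
where $\delta>0$ depends only on $\varepsilon$ (Theorems \ref{th:lower} and
\ref{th:primary}). The upper bound holds for every $Q$. Thus, for generic $Q$
and $q\leq d^{1-\eta}$ with $\eta>0$ fixed,
\[ \nu(A)=n+(1+o(1))\,d \qquad (d\to\infty), \]
whatever the sizes of the Jordan blocks. Asymptotically, the coefficients are
paid for once.

For an arbitrary matrix with $g$ nonconstant invariant factors and minimal
polynomial of degree $\mu$, we obtain
$\nu(A)\leq n+O_\varepsilon((\mu+g)^{1+\varepsilon})$ (Theorem
\ref{th:general}). This is optimal up to $\varepsilon$ when $A$ is semisimple
and its irreducible factors are generic of degree at least 2.

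Over $\mathbb{C}$, the Jordan form has the most off-diagonal zeros in its
similarity class, but for special spectra it does not have the most zeros (see
Brualdi--Pei--Zhan, and Natonson--Wadhwa for more examples). The
pseudo-rational form has $2n-b-q$ off-diagonal nonzero entries for generic $Q$,
so by (\ref{eq:main}) it has neither extremal property when $q\geq2$ is fixed
and $d$ is large. The closest earlier result is that of Ma and Zhan: a matrix
whose characteristic polynomial has $d$ independent indeterminates as
coefficients, and whose entries are rational functions of them, has at least
$2d-1$ nonzero entries. This is essentially the case $q=1$ of our lower bound.
The same dimension count is used for spectrally arbitrary patterns (see Britz
et al., Shitov). To account for $b$, we combine it with the puncturing argument
of Singleton's bound for codes.

Our construction starts from a known linearization (see Fiedler, Eastman et
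al., Dopico et al.) and changes its bases. The idea that many copies of a
generic object can cost little more than one comes from Uhlig's mass production
theorem for Boolean circuits. Multivariate interpolation is used for a similar
purpose in batch codes (Ishai et al.), and our splitting of exponents is a
variant of that of Paterson and Stockmeyer. A circuit, however, may use
auxiliary gates, whereas a similarity cannot add a single row or column. Most
of our work goes into respecting this constraint.

Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:sharing}
contains the construction, and Section \ref{sec:form} applies it to normal
forms.

\section{The lower bound}\label{sec:lower}

\subsection{Connected matrices}

A matrix is {\em connected} if no permutation similarity turns it into a direct
sum of smaller matrices. In this subsection we work over the algebraic closure
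of $K$.

\begin{lemma}\label{lem:connected}
Let $t,e,\beta\geq1$. For every monic $F$ of degree $e$ outside some
hypersurface, the following holds. If $A$ is connected of order $t$, and every
root of $F$ is an eigenvalue of $A$ of geometric multiplicity at least $\beta$,
then $\nz(A)\geq t+e+\beta-2$.
\end{lemma}

\begin{proof}
There are finitely many patterns of nonzero positions. Fix a connected one with
$t-1+T$ positions, where $T\leq e+\beta-2$. We show that the polynomials $F$
which it allows lie in a hypersurface.

Choose $t-1$ positions forming a spanning tree of the underlying undirected
graph. A diagonal similarity makes these entries equal to 1. Let the other $T$
entries vary freely, and consider the algebraic set
\[ X=\{(A,\alpha_1,\dots,\alpha_e):\ \rank(A-\alpha_iI)\leq t-\beta
\mbox{ for all } i\}. \]
Let $\pi(A)$ be the list of the first $\min(T,e-1)$ free entries. Suppose that
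$(A,\alpha)$ and $(A',\alpha')$ lie in $X$ and that $\pi(A)=\pi(A')$. Then
$A-A'$ has at most $\beta-1$ nonzero entries, so
\[ \rank(A-\alpha_i'I)\leq (t-\beta)+(\beta-1)<t . \]
Every $\alpha'_i$ is therefore an eigenvalue of $A$. Hence the constructible
set of pairs $(\pi(A),\alpha)$, for $(A,\alpha)\in X$, has finite fibres over
its first component. Its dimension is at most $e-1$, and so is the dimension of
the set of polynomials $\prod_i(x-\alpha_i)$.
\end{proof}

\subsection{The general case}

\begin{theorem}\label{th:lower}
Let $A$ be a matrix of order $n$ over $K$.
\begin{itemize}
\item[(a)] If $A$ has $b$ elementary divisors, all powers of one generic
irreducible polynomial $Q$ of degree $d\geq2$, then $\nu(A)\geq n+d+b-2$.
\item[(b)] If $A$ has $g$ nonconstant invariant factors, and its minimal
polynomial, of degree $\mu$, is a product of distinct generic irreducible
polynomials $Q_1,\dots,Q_p$ of degree at least 2, then
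$\nu(A)\geq n+\max(\mu/2,\,g)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take any matrix similar to $A$ over $K$, and permute it into a direct sum of
connected matrices $A_j$ of orders $n_j$. The elementary divisors of $A$ are
shared among the $A_j$.

(a) If $A_j$ receives $b_j$ of them, every root of $Q$ has geometric
multiplicity $b_j$ in $A_j$. Lemma \ref{lem:connected} gives
$\nz(A_j)\geq n_j+b_j+(d-2)$. Sum over $j$ and use $d\geq2$.

(b) We require every product of distinct $Q_i$ to avoid the hypersurfaces of
Lemma \ref{lem:connected} with $t,\beta\leq n$. This is a generic condition,
since multiplication of monic polynomials is surjective over the algebraic
closure. Define $\mu_j$ and $g_j$ for $A_j$ as for $A$. The lemma, applied to
the minimal polynomial of $A_j$ with $\beta=1$, gives
$\nz(A_j)-n_j\geq\mu_j-1\geq\mu_j/2$. Applied with $\beta=g_j$ to a $Q_i$ which
divides all the nonconstant invariant factors of $A_j$, it gives
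$\nz(A_j)-n_j\geq g_j$. Finally, $\sum\mu_j\geq\mu$ and $\sum g_j\geq g$.
\end{proof}

\noindent{\bf Remark}\\
By (a), the pseudo-rational form is exactly optimal for generic $Q$ if $q=1$,
or if $d=2$ and $A$ is semisimple. Some genericity is needed: the companion
matrix of $x^d-2$ has only $d$ nonzero entries.

\section{Sharing the coefficients of a polynomial}\label{sec:sharing}

Let $F$ be any monic polynomial of degree $d$. We look for a sparse
linearization of order $md$ of the matrix polynomial $F(x)I_m$.

\subsection{A simplified case}

Let $\psi(u_1,u_2)$ have degree less than $\kappa$ in each variable. Expanding
$\psi(\xi_1,\xi_2)I_2$ into monomials writes it as a combination of $2\kappa^2$
fixed matrices of rank one. About half as many are enough. Take $\kappa+1$
nodes $c$, with Lagrange polynomials $\ell_c$, and for each pair of nodes
$c=(c_1,c_2)$ put
\[ v_c=\begin{pmatrix} c_2-\xi_2\\ c_1-\xi_1\end{pmatrix},\qquad
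w_c=\begin{pmatrix}\ell_{c_1}(\xi_1)\,\ell'_{c_2}(\xi_2)\\
\ell'_{c_1}(\xi_1)\,\ell_{c_2}(\xi_2)\end{pmatrix}. \]
The entries of $\sum_c\psi(c)\,w_cv_c^T$ are the partial derivatives at $\xi$
of $\psi(u)(u_2-\xi_2)$ and $\psi(u)(u_1-\xi_1)$. This sum of $(\kappa+1)^2$
terms is therefore $\psi(\xi)I_2$.

We will take the $\xi_i$ to be powers of $x$. Each term then costs one entry of
the linearization, provided that its two vectors belong to bases in which
multiplication by $x$ remains sparse.

\subsection{Linearization}

Let $R$ be a square matrix over $K$ with $m$ marked rows and $m$ marked
columns. We say that $R$ {\em realizes} an $m\times m$ polynomial matrix
$\Pi(x)$ if the submatrix of $xI-R$ on the unmarked rows and columns is
unimodular and has Schur complement $\Pi(x)$. Then $xI-R$ is equivalent over
$K[x]$ to $I\oplus\Pi(x)$, so $R$ and $\Pi$ have the same nonconstant invariant
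factors. The companion matrix of $F$, for example, realizes $(F)$.

Let $V_H$ be the space of vectors in $K[x]^m$ of degree less than $H$, with
monomial basis $(x^pe_i)$. Let $S$ be multiplication by $x$ modulo $x^H$. A
basis $\cB$ of $V_H$ is {\em admissible} if it contains all the $e_i$ and
$x^{H-1}e_i$, and its other elements have no term of degree $0$ or $H-1$. Put
\[ \cost(\cB)=\nz(\mbox{matrix of $S$ in }\cB)-m(H-1). \]
The monomial basis has cost 0. If $\cB_1$ and $\cB_2$ are admissible for
$V_{H_1}$ and $V_{H_2}$, their {\em concatenation} $\cB_1\cup x^{H_1}\cB_2$ is
admissible for $V_{H_1+H_2}$, and the costs add. Costs also add if we split the
$m$ coordinates into several sets and choose an admissible basis for each set.

\begin{lemma}\label{lem:lin}
Write $F=x^d-\theta x^{d-1}-f$ with $\deg f\leq d-2$, and let $d=h+h'$ with
$h,h'\geq2$. Let $\cB$, $\cB'$ be admissible bases of $V_h$, $V_{h'}$ such that
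\[ f(x)I_m=\sum_{w\in\cB',\ v\in\cB}\varphi_{wv}\,wv^T,\qquad \varphi_{wv}\in K. \]
Then $FI_m$ is realized by a matrix of order $md$ with at most
$md+\cost(\cB)+\cost(\cB')+\nz(\varphi)$ nonzero entries.
\end{lemma}

\begin{proof}
Let the columns of $T$ and $T'$ be the coefficient vectors of $\cB$ and $\cB'$.
By admissibility, we may order them so that both matrices have the form
$\diag(I_m,*,I_m)$. The $m\times m$ blocks of $\Phi=T'\varphi T^T$ satisfy
$\sum_{p',p}\Phi_{p'p}x^{p+p'}=fI_m$. Define a matrix $R$, acting on
$(y_0,\dots,y_{h-1},z_0,\dots,z_{h'-1})\in(K^m)^d$, by giving its block rows:
\[ \begin{array}{ll}
\mbox{row } y_p\ (p<h-1): & y_{p+1},\\[2pt]
\mbox{row } y_{h-1}: & \theta y_{h-1}+z_{h'-1},\\[2pt]
\mbox{row } z_{p'}: & z_{p'-1}+\sum_p\Phi_{p'p}\,y_p\qquad(z_{-1}=0).
\end{array} \]
Mark the columns $y_0$ and the rows $z_0$. Setting the unmarked rows of $xI-R$
to zero determines $y_1,\dots,y_{h-1},z_{h'-1},\dots,z_0$ successively from
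$y_0$. This system is block triangular with diagonal blocks $-I_m$, hence
unimodular. It gives $y_p=x^py_0$ and $z_{h'-1}=(x^h-\theta x^{h-1})y_0$. After
substitution, the marked rows become
\[ x^{h'}z_{h'-1}-\sum_{p',p}\Phi_{p'p}\,x^{p'}y_p=F(x)\,y_0 . \]
So $R$ realizes $FI_m$.

Let $D=\diag(T^T,T'^{-1})$. It is the direct sum of the identity on
$y_0,y_{h-1},z_0,z_{h'-1}$ and of a matrix on the other coordinates. Hence
$DRD^{-1}$ still realizes $FI_m$, and the $2m$ entries of the block row
$y_{h-1}$ are unchanged. Its other entries are those of $(T^{-1}ST)^T$,
$T'^{-1}ST'$ and $\varphi$. Since $2m+m(h-1)+m(h'-1)=md$, the count follows.
\end{proof}

\subsection{Change of basis}

Fix integers $N,M\geq2$ and $B\geq M+2$, and put $\xi_i=x^{B^{i-1}}$. A {\em
layer} is an $m\times m$ polynomial matrix $G(X)$ of degree less than $M$, with
$G(0)$ invertible, which is block diagonal with blocks of order at most $N$
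after a permutation of the coordinates. It need not be unimodular.

\begin{lemma}\label{lem:layers}
If $G_1,\dots,G_t$ are layers, then $V_{B^t}$ has an admissible basis of cost
at most $2tmMN$ which contains the columns of
$x^t\,G_t(\xi_t)\cdots G_1(\xi_1)$.
\end{lemma}

\begin{proof}
For $t=0$, take $(e_i)$. For $t\geq1$, put $L=B^{t-1}$ and $G=G_t$, and let
$\cB$ be the basis of $V_L$ given by induction. Consider the vectors
\[ x^pe_i\quad(p=0\mbox{ or }L<p<BL),\qquad\qquad xG(x^L)v\quad(v\in\cB). \]
Modulo the vectors of the first kind, $xG(x^L)v$ equals $xG(0)v$. So we have a
basis of $V_{BL}$. It contains the required columns. It is admissible, because
the terms of $xG(x^L)v$ have degrees between $1$ and $ML\leq BL-2$.

We now multiply each basis vector by $x$. The vectors $x^pe_i$ with $p>L$
behave as in the monomial basis. If $v\in\cB$ has degree less than $L-1$, the
image of $xG(x^L)v$ is $xG(x^L)Sv$, which has as many nonzero coordinates as
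$Sv$ has in $\cB$. There remain $2m$ vectors.
\begin{itemize}
\item For $v=x^{L-1}e_i$, the image $x^{L+1}G(x^L)e_i$ is a combination of at
most $MN$ vectors of the first kind.
\item The image of $e_i$ is
\[ xe_i=xG(x^L)\,G(0)^{-1}e_i-x\big(G(x^L)-G(0)\big)G(0)^{-1}e_i . \]
This uses at most $N$ vectors of the second kind and $(M-1)N$ of the first.
\end{itemize}
The cost therefore increases by at most $2mMN$.
\end{proof}

\subsection{Taylor expansion and rank one matrices}

We now extend the simplified case to $m$ copies, with vectors to which Lemma
\ref{lem:layers} applies.

\begin{lemma}\label{lem:taylor}
Let $s,\kappa\geq1$ and $N^{s-1}\leq m\leq N^s$. Suppose that $N$ divides $M$
and that $M\geq\kappa+sN$. There are a set $\Omega\subset K$ of $M$ nodes and
vectors $v_c,w_c\in K[x]^m$, for $c\in\Omega^{s+1}$, with the following
properties.
\begin{itemize}
\item[(i)] If $\psi\in K[u_1,\dots,u_{s+1}]$ has degree less than $\kappa$ in
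each variable, then
\[ \psi(\xi_1,\dots,\xi_{s+1})\,I_m=\sum_{c\in\Omega^{s+1}}\psi(c)\,w_cv_c^T . \]
\item[(ii)] The set $\Omega^{s+1}$ splits into $M^{s+1}/N^{s-1}$ groups. In
each group, the $v_c$ are columns of one product of layers
$G_{s+1}(\xi_{s+1})\cdots G_1(\xi_1)$, and the $w_c$ are columns of another.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $M$ distinct nonzero nodes such that each Lagrange polynomial $\ell_c$
has $M$ nonzero coefficients. This is possible since $K$ is infinite; in
characteristic 0 take $1,\dots,M$. Define the Taylor coefficients by
$\ell_c(u)=\sum_a\ell_c^{[a]}(X)(u-X)^a$.

Index the $m$ coordinates by the base $N$ digits $(a_1,\dots,a_s)$ of
$0,\dots,m-1$, with $a_s$ the most significant. Append
$a_{s+1}=s(N-1)-a_1-\dots-a_s$, so that all the indices $a$ have the same sum.
Put
\[ v_c(a)=\prod_{i=1}^{s+1}(c_i-\xi_i)^{a_i},\qquad
w_c(a)=\prod_{i=1}^{s+1}\ell_{c_i}^{[a_i]}(\xi_i). \]

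(i) The polynomial $\psi(u)\prod_i(u_i-\xi_i)^{a_i}$ has degree less than $M$
in each $u_i$. By interpolation, it equals
$\sum_c\psi(c)v_c(a)\prod_i\ell_{c_i}(u_i)$. Hence
$\sum_c\psi(c)\,w_c(a')v_c(a)$ is its Taylor coefficient of index $a'$ at
$u=\xi$. If $a'=a$, this coefficient is $\psi(\xi)$. If $a'\neq a$, then
$a_i'<a_i$ for some $i$, because the sums are equal, and the coefficient is 0.

(ii) Let $\pi_{a,c}(X)$ denote either $(c-X)^a$ or $\ell_c^{[a]}(X)$. In both
cases $\pi_{a,c}(0)\neq0$ for $a<M$. Moreover, for any $t$ distinct nodes $c$,
the square matrix $(\pi_{a,c}(0))_{0\leq a<t,\,c}$ is invertible. In the first
case it is a Vandermonde matrix. In the second, a nonzero combination of these
$\ell_c$ has degree less than $M$ and has $M-t$ nonzero roots, so it is not
divisible by $u^t$.

Split $\Omega$ into cells of $N$ nodes. The groups are the sets
$\Omega_1\times\dots\times\Omega_{s-1}\times\{c_s\}\times\{c_{s+1}\}$, where
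the $\Omega_i$ are cells. Fix a group. Since $m\geq N^{s-1}$, every digit
string with $a_s=0$ is an index. Define the layers as follows.
\begin{itemize}
\item For $i<s$, the layer $G_i$ applies the matrix
$(\pi_{a,c})_{a<N,\,c\in\Omega_i}$ along the $i$-th digit on the coordinates
with $a_s=0$. It is the identity on the other coordinates.
\item For fixed $a_1,\dots,a_{s-1}$, the digit $a_s$ runs over $0,\dots,t-1$
for some $1\leq t\leq N$. On these $t$ coordinates, $G_s$ is the matrix
$(\pi_{a,c})_{a<t,\,c}$ for $t$ distinct nodes, the first of which is $c_s$.
\item The layer $G_{s+1}$ is diagonal, with entries $\pi_{a_{s+1},c_{s+1}}$.
\end{itemize}
The columns of $G_{s+1}(\xi_{s+1})\cdots G_1(\xi_1)$ whose $s$-th digit is 0
are the vectors $\big(\prod_i\pi_{a_i,c_i}(\xi_i)\big)_a$, for $c$ in the
group.
\end{proof}

\subsection{A range of exponents}

Fix an integer $k\geq2$, and set
\[ \rho=\lceil d^{1/k^2}\rceil,\quad N=\rho^k,\quad \kappa=\rho N,\quad
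M=(\rho+k)N,\quad B=2\kappa,\quad P=N^7 . \]
Until the end of this section, the implied constants depend only on $k$. In the
next lemma $d$ is assumed large in terms of $k$; in particular $B\geq M+2$.

\begin{lemma}\label{lem:range}
Let $1\leq H\leq d$ and $m\geq1$, and put $E=H/\rho+mN^{17}$. There are
admissible bases $\cB_H,\cB_H'$ of $V_H$, of cost at most $O(E)$, with the
following property. Suppose that the exponents of $f\in K[x]$ lie in a set of
$\lambda$ consecutive integers $j$, all satisfying $H/2\leq j+1\leq3H/2$. Then
$fI_m$ is a linear combination of at most $\lambda+O(E)$ matrices $wv^T$ with
$v\in\cB_H$ and $w\in\cB_H'$.
\end{lemma}

\begin{proof}
Note that $\lambda\leq H+1$. If $H<8P^2B^2=O(N^{17})$, take the monomial bases.
Each exponent satisfies $0\leq j\leq2H-2$ and costs $m$ terms, so the total is
$O(mN^{17})$.

Otherwise let $s^*\geq1$ be the largest integer with $8P^2B^{s^*+1}\leq H$.
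Since $H\leq d\leq N^k$ and $B>N$, we have $s^*+2\leq k$. Suppose first that
$m\leq N^{s^*}$. Choose $1\leq s\leq s^*$ with $N^{s-1}\leq m\leq N^s$, apply
Lemma \ref{lem:taylor}, and put $W=B^{s+1}$.

\smallskip\noindent{\em The bases.}
Let $\mathcal R$ be the set of the $2^{s+1}$ integers
$\sum_{i=1}^{s+1}r_i\kappa B^{i-1}$ with $r_i\in\{0,1\}$. They are less than
$W$. A {\em colour} is a pair formed by some $r\in\mathcal R$ and a group.
Number the colours $\gamma=0,\dots,\Gamma-1$. We have
\[ \Gamma=\big(2(\rho+k)\big)^{s+1}N^2=O(N^3), \]
so $2\Gamma\leq P$ for large $d$. For each group, Lemma \ref{lem:layers} gives
an admissible basis of $V_W$ containing its vectors $x^{s+1}v_c$, and another
containing its vectors $x^{s+1}w_c$. Each costs at most $2(s+1)mMN=O(WN^3)$.

Put $\Lambda=\lfloor H/W\rfloor-2$. For each colour $\gamma$, with offset $r$:
\begin{itemize}
\item put in $\cB_H$ the first basis of its group multiplied by
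$x^{\alpha W+r}$, for every $\alpha\in[0,\Lambda]$ with
$\alpha\equiv2\gamma\pmod P$;
\item put in $\cB'_H$ the second basis of its group multiplied by
$x^{\beta W}$, for every $\beta\in[0,\Lambda]$ with
$\beta\equiv\gamma\pmod{P+1}$.
\end{itemize}
The values of $\alpha$ differ by at least 2, and those of $\beta$ are distinct.
On each side, the copies therefore occupy disjoint intervals of degrees in
$[0,H)$. Fill the other degrees with monomials. The result is a concatenation
of admissible bases. There are $O(\Gamma H/(WP))$ copies, so the cost is at
most $O(HN^6/P)=O(H/\rho)$.

\smallskip\noindent{\em The decomposition.}
Each exponent $j$ is written uniquely as
\[ j=2(s+1)+\sigma W+r+\sum_{i=1}^{s+1}j_iB^{i-1},\qquad
r\in\mathcal R,\quad 0\leq j_i<\kappa . \]
The integer $\sigma$ takes at most $\lambda/W+2$ values, all between
$H/(2W)-2$ and $3H/(2W)$. Thus
$f=\sum_{\sigma,r}x^{2(s+1)+\sigma W+r}\,\psi_{\sigma,r}(\xi)$, where each
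$\psi_{\sigma,r}$ has degree less than $\kappa$ in each variable.

Fix $\sigma$. The integers $\alpha$ such that $\alpha$ and $\sigma-\alpha$ lie
in $[0,\Lambda]$ are consecutive, and their number is
\[ \min(\sigma,2\Lambda-\sigma)+1\geq \frac{H}{2W}-6\geq4P^2-6\geq P(P+1). \]
By the Chinese remainder theorem, every colour has values $\alpha,\beta$ as
above with $\alpha+\beta=\sigma$. Lemma \ref{lem:taylor}(i) now gives
\[ x^{2(s+1)+\sigma W+r}\,\psi_{\sigma,r}(\xi)\,I_m=\sum_c\psi_{\sigma,r}(c)\,
\big(x^{\beta W+s+1}w_c\big)\big(x^{\alpha W+r+s+1}v_c\big)^T, \]
where $\alpha,\beta$ are chosen for the colour formed by $r$ and the group of
$c$. The vectors on the right belong to $\cB'_H$ and $\cB_H$. The total number
of terms is at most
\[ \Big(\frac{\lambda}{W}+2\Big)(2M)^{s+1}
=(\lambda+2W)\Big(1+\frac k\rho\Big)^{s+1}=\lambda+O(H/\rho). \]

\smallskip\noindent{\em Many copies.}
If $m>N^{s^*}$, split the coordinates into $\lceil m/N^{s^*}\rceil$ sets whose
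sizes differ by at most 1. These sizes lie between $N^{s^*-1}$ and $N^{s^*}$,
so the previous case applies to each set, with cost and number of terms at most
$O(H)$. By the choice of $s^*$, and since $\rho^{s^*+2}\leq N$, we have
$H<8P^2B^{s^*+2}=O(N^{s^*+17})$. The totals are at most
$O(mH/N^{s^*})=O(mN^{17})$.
\end{proof}

\subsection{Covering all the exponents}

Exponents close to $0$ or to $d$ can only be reached from short intervals of
degrees. We therefore need Lemma \ref{lem:range} at every scale. Say that a
pair of intervals $[\alpha,\alpha+H]$, $[\beta,\beta+H]$ of the same length
{\em covers} the integers $J$ with $H/2\leq J-\alpha-\beta\leq3H/2$.

\begin{lemma}\label{lem:cover}
Let $d\geq40$, $h=\lceil d/2\rceil$ and $h'=\lfloor d/2\rfloor$. There are two
families of intervals with integer endpoints, one in $[0,h]$ and one in
$[0,h']$, with the following properties. In each family the interiors are
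disjoint, the lengths are powers of 2, and each length occurs $O(1)$ times.
Every $J$ in $[1,d-1]$ is covered by a pair with one interval from each family.
\end{lemma}

\begin{proof}
Let $L$ be the power of 2 with $20L\leq h'<40L$. For $H=1,2,4,\dots,L$, put
$[iH,(i+1)H]$ in the first family for $i\in\{3,5,8\}$, and in the second for
$i\in\{3,4,5\}$. Add $[0,1]$ to the first family, and $[0,1]$, $[1,2]$, $[2,3]$
to the second.

The second family tiles $[0,6L]$. Apart from $[0,1]$, the first consists of
dilates by powers of 2 of $[8,9]$, $[10,12]$ and $[12,16]$, so its interiors
are disjoint. It lies in $[0,9L]$ and avoids the open interval $(6L,8L)$. The
unit intervals cover $1,\dots,6$. Since $\{3,5,8\}+\{3,4,5\}=\{6,\dots,13\}$,
the pairs of length $H$ cover $[6.5H,14.5H]$. Altogether we cover $[1,14.5L]$.

Add the mirror images of these intervals in $[0,h]$ and in $[0,h']$. They are
disjoint from the previous ones, and they cover $[d-14.5L,d-1]$.

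Let $i^*$ be the largest integer with $(i^*+1)L\leq h'-6L$, so that
$i^*L>h'-8L$. Add $[iL,(i+1)L]$ to the second family for $6\leq i\leq i^*$, and
add $[h-7L,h-6L]$ to the first. The interiors remain disjoint. Paired with the
intervals $[iL,(i+1)L]$ for $3\leq i\leq i^*$, the interval $[8L,9L]$ covers
$[11.5L,h'+1.5L]$, and the interval $[h-7L,h-6L]$ covers $[h-3.5L,d-13.5L]$.
As $h\leq h'+1$, no gap is left.
\end{proof}

\subsection{Algorithm and number of entries}

\begin{theorem}\label{th:copies}
For every $\varepsilon>0$ there are $\delta>0$ and $C_\varepsilon$, depending
only on $\varepsilon$, with the following property. For every monic $F\in K[x]$
of degree $d\geq1$ and every $m\geq1$, the matrix $FI_m$ is realized by a
matrix $R$ of order $md$ with
\[ \nz(R)\leq md+d+C_\varepsilon\,(d^{1-\delta}+m\,d^{\varepsilon}). \]
\end{theorem}

\begin{proof}
Take $k\geq2$ with $17/k<\varepsilon$, and $\delta=1/k^2$. If $d$ is bounded in
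terms of $k$, use $m$ companion matrices. Otherwise write
$F=x^d-\theta x^{d-1}-f$ and proceed as follows.
\begin{itemize}
\item Take the two families of Lemma \ref{lem:cover}. Form a basis $\cB$ of
$V_h$ from the sets $x^\alpha\cB_H$, for $[\alpha,\alpha+H]$ in the first
family, and from monomials in the remaining degrees. Form $\cB'$ in the same
way from the sets $x^\beta\cB_H'$ and the second family. Both bases are
concatenations of admissible bases.
\item Assign each exponent $j\in[0,d-2]$ to one pair which covers $j+1$. Going
from left to right, we can give each pair a set of consecutive exponents.
\item For each pair, divide its part of $f$ by $x^{\alpha+\beta}$ and apply
Lemma \ref{lem:range}. Multiplying back and adding, we express $fI_m$ as a
combination of matrices $wv^T$ with $v\in\cB$ and $w\in\cB'$.
\item Apply Lemma \ref{lem:lin}.
\end{itemize}
The numbers $\lambda$ of exponents given to the pairs add up to $d-1$. For each
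power of two $H\leq d$, there are $O(1)$ intervals and pairs of length $H$.
Hence
\[ \nz(R)\leq md+d+\sum_H O\big(H/\rho+mN^{17}\big)
= md+d+O\big(d/\rho+mN^{17}\log d\big). \]
It remains to note that $d/\rho\leq d^{1-\delta}$ and $N=O(d^{1/k})$.
\end{proof}

\noindent{\bf Remark}\\
The bases do not depend on $F$. Like the companion matrix, $R$ is a fixed
template whose entries are affine functions of the coefficients of $F$.

\section{The sparse rational form}\label{sec:form}

\subsection{From repeated blocks to Jordan blocks}

A direct sum of realizations realizes the direct sum. Also, if $R$ realizes
$\Pi(x)$ and we add a constant matrix $Z$ at the intersection of its marked
rows and columns, the result realizes $\Pi(x)-Z$. Now the bidiagonal matrix
with diagonal $F_1,\dots,F_t$ and superdiagonal entries $-1$ has the single
nonconstant invariant factor $F_1\cdots F_t$, since it has a minor of order
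$t-1$ equal to $\pm1$. So, when $\Pi$ is diagonal, we can {\em chain} any $t$
of its diagonal entries into their product, at the price of $t-1$ entries of
$R$. The blocks $U$ play exactly this role in the pseudo-rational form.

\begin{theorem}\label{th:primary}
Let $A$ have characteristic polynomial $Q^q$, with $Q$ irreducible of degree
$d$, and put $n=dq$. For every $\varepsilon>0$, with $\delta$ as in Theorem
\ref{th:copies},
\[ \nu(A)\leq n+d+O_\varepsilon(d^{1-\delta}+q\,d^\varepsilon). \]
If $Q$ is generic and $q\leq d^{1-\eta}$ for a fixed $\eta>0$, then
$\nu(A)=n+(1+o(1))d$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let the elementary divisors be $Q^{k_1},\dots,Q^{k_b}$. Realize $QI_q$ by
Theorem \ref{th:copies}, and chain its diagonal entries in sets of sizes
$k_1,\dots,k_b$. This adds at most $q-b$ entries and gives a matrix similar to
$A$. For the second statement, take $\varepsilon=\eta/2$ and use Theorem
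\ref{th:lower}(a).
\end{proof}

\noindent{\bf Example}\\
Let $q=2$ and let $Q$ be generic. The two possible pseudo-rational forms,
\[ \begin{pmatrix}C&0\\0&C\end{pmatrix}\quad\mbox{and}\quad
\begin{pmatrix}C&U\\0&C\end{pmatrix}, \]
have $4d-2$ and $4d-1$ nonzero entries. For both, the minimum is $3d+o(d)$. In
particular $\nu(C\oplus C)/\nu(C)$ tends to $3/2$, although $C$ itself cannot
be made sparser.

\subsection{Several irreducible factors}

\begin{theorem}\label{th:general}
Let $A$ be any matrix of order $n$ over $K$, with $g$ nonconstant invariant
factors and minimal polynomial of degree $\mu$. For every $\varepsilon>0$,
\[ \nu(A)\leq n+O_\varepsilon\big((\mu+g)^{1+\varepsilon}\big). \]
Under the hypotheses of Theorem \ref{th:lower}(b), we have
$\nu(A)-n=(\mu+g)^{1+o(1)}$ as $\mu+g\to\infty$.
\end{theorem}

\begin{proof}
Let the invariant factors be $f_1,\dots,f_g$, with $f_{j+1}$ dividing $f_j$.
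Put $f_{g+1}=1$ and $D_j=f_j/f_{j+1}$. Then $f_i=\prod_{j\geq i}D_j$ and
$\sum_j\deg D_j=\mu$.

The binary expansion of $j$ splits $\{1,\dots,j\}$ into at most
$l=1+\log_2g$ dyadic intervals. For each dyadic interval
$J\subset\{1,\dots,g\}$, let $F_J$ be the product of the $D_j$ whose splitting
uses $J$. Then $f_i=\prod_{J\ni i}F_J$ and $\deg F_J\leq\mu$. Moreover
\[ \sum_J|J|\deg F_J=n,\qquad \sum_J\deg F_J\leq\mu l,\qquad
\sum_J|J|\leq gl . \]
For each nonconstant $F_J$, realize $F_JI_{|J|}$ by Theorem \ref{th:copies}
with $\varepsilon/2$, and label its diagonal entries by the elements of $J$.
Take the direct sum, and chain the entries with the same label. The result is
similar to $A$. It has at most
$n+O_\varepsilon\big(l(\mu+g\mu^{\varepsilon/2})\big)$ nonzero entries, which
proves the first statement. The second follows from Theorem \ref{th:lower}(b),
since $\max(\mu/2,g)\geq(\mu+g)/3$.
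\end{proof}

\subsection{Limits of the construction}

The constants are very large, and we do not propose these matrices for
practical computation. We count entries only, with no bound on their size or on
the cost of finding a transformation matrix.

Three questions remain open here. The two sides of (\ref{eq:main}) do not meet
when $q$ is much larger than $d+b$. For fixed $q\geq2$, we have not determined
the order of the term $o(d)$. Finally, for semisimple $A$ and $q$ much larger
than $d$, we do not know whether the term $q\,d^\varepsilon$ can be replaced by
$O(q)$.

\section{References}
\begin{itemize}
\item T. Britz, J.J. McDonald, D.D. Olesky, P. van den Driessche. Minimal
spectrally arbitrary sign patterns. SIAM J. Matrix Anal. Appl. 26, p. 257--271,
2004.
\item R.A. Brualdi, P. Pei, X. Zhan. An extremal sparsity property of the
Jordan canonical form. Linear Algebra Appl. 429, p. 2367--2372, 2008.
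\item F.M. Dopico, P.W. Lawrence, J. P\'erez, P. Van Dooren. Block Kronecker
linearizations of matrix polynomials and their backward errors. Numer. Math.
140, 2018. arXiv:1707.04843.
\item B. Eastman, I.-J. Kim, B.L. Shader, K.N. Vander Meulen. Companion matrix
patterns. Linear Algebra Appl. 463, p. 255--272, 2014.
\item M. Fiedler. A note on companion matrices. Linear Algebra Appl. 372,
p. 325--331, 2003.
\item Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their
applications. Proc. 36th ACM Symposium on Theory of Computing, 2004.
\item C. Ma, X. Zhan. Extremal sparsity of the companion matrix of a
polynomial. Linear Algebra Appl. 438, p. 621--625, 2013.
\item M. Natonson, R. Wadhwa. Eigenvalue spectra and their sparsest matrix
representations. REU report, University of Michigan, 2024.
\item B. Parisse, M. Vaughan. Jordan normal and rational normal form
algorithms. arXiv, December 2004.
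\item M.S. Paterson, L.J. Stockmeyer. On the number of nonscalar
multiplications necessary to evaluate polynomials. SIAM J. Comput. 2,
p. 60--66, 1973.
\item Y. Shitov. Three observations on spectra of zero-nonzero patterns.
arXiv:1705.08765, 2017.
\item R.C. Singleton. Maximum distance $q$-nary codes. IEEE Trans. Inform.
Theory 10, p. 116--118, 1964.
\item D. Uhlig. On the synthesis of self-correcting schemes from functional
elements with a small number of reliable elements. Math. Notes 15,
p. 558--562, 1974.
\end{itemize}

\end{document}
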